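# Price Extrapolation Approach to Smooth, Strongly Concave Network Utility Maximization: Global Superlinear Convergence without Nondegeneracy or Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract—** Dual decomposition solves Network Utility Maximization (NUM) from route prices and link loads alone, but it is slow. Bai and Raghunathan obtained local superlinear convergence with a centralized semismooth Newton method, assuming linear independence of the active constraints and strict complementarity of the rate bounds. We give a method that needs neither assumption, no good starting point and no central computation. Each link extrapolates the history of its own price, and a source whose best rate is zero may report a slightly negative one. We assume strongly concave utilities with locally Lipschitz second derivatives, synchronous rounds, exact arithmetic and a small enough step size. On a network with $L$ links, the method reaches accuracy $\epsilon$ after $2L\log_2\ln(1/\epsilon)+C$ rounds, where $C$ depends on the instance, the step size and the start. A second method leaves the sources unchanged and produces price estimates in $O(L\ln\ln(1/\epsilon))$ rounds as $\epsilon\to0$. On a path network, the coefficient $2L$ is within a factor of two of the best possible for deterministic local protocols that query the demands only at posted prices.

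## I. Introduction

In Network Utility Maximization (NUM), sources with fixed routes share links of limited capacity, and rates are chosen to maximize total utility [1]. The classical solution method is dual decomposition [2]. In each *round*, every link posts a price, every source responds to the total price of its route, and every link observes its total load. No other information is exchanged. For smooth, strongly concave utilities the method converges at a linear rate [3].

Bai and Raghunathan [4] wrote the dual optimality conditions as a semismooth equation. Their Theorem 1 shows that the generalized Newton method converges locally superlinearly, under the linear independence constraint qualification (LICQ) and strict complementarity of the rate bounds. Each step collects sensitivities from all sources and solves a linear system centrally. They left global convergence and distributed computation for future work.

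Centralized Newton-type methods can cope with degenerate and nonisolated solutions [5]–[8], but they solve subproblems involving the whole network. The distributed Newton method of [9] converges superlinearly to an error neighborhood when only outer iterations are counted, and its inner loop converges linearly. For unconstrained consensus problems, [10] obtains global quadratic convergence by flooding gradients and Hessians to every node. We know of no earlier method for general NUM whose error decays superlinearly in the number of price and load rounds.

### A. Our Contribution

We replace the Newton step by an extrapolation that each link performs alone. We assume smooth, strongly concave utilities (Assumption 1), a common round counter and exact arithmetic. Multipliers need not be unique, and strict complementarity may fail at both links and sources.

1. **Global second order convergence (Theorem 1).** Let the step size be small enough, and let $n\ge1$ bound the rank of the saturated links' routing rows; $n=L$ always suffices. Algorithm 1 converges from every start. Its errors at the starts of successive epochs of $2n$ rounds eventually satisfy $e_{k+1}\le Cke_k^2$. A schedule that uses no knowledge of the network also converges superlinearly. Sources with finite marginal utility at zero may report small negative rates.
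2. **Unmodified sources (Theorem 2).** With the same step size and $n$, Algorithm 2 uses only exact best responses. Its price estimates, though not its probing prices, reach accuracy $\epsilon$ in $O(n\ln\ln(1/\epsilon))$ rounds as $\epsilon\to0$.
3. **A lower bound (Theorem 3).** On a path, every deterministic local protocol that queries demands at posted prices needs $L\log_2\ln(1/\epsilon)-C$ rounds on some instance. This holds even if sensitivities and arbitrary messages between neighbors are allowed.

These results concern new iterations. The iteration of [4] need not be defined when LICQ fails.

Several ingredients are borrowed. Our extrapolation is a form of the Shanks transformation [11], whose restarted versions have been studied locally for smooth, nondegenerate systems [12], [13]. Bounding the extrapolation coefficients follows [14], [15], where one coefficient vector is computed from all coordinates. Recovering the limit of a linear iteration from one node's history is the idea behind finite-time consensus [16], which has also been used in distributed optimization [17]. Counting support changes with an $\ell_0$ penalty comes from iterative hard thresholding [18]. The lower bound is a resisting oracle argument [19] with the unknown data at the two ends of a path, as in [20]. The new part is to obtain global second order convergence on degenerate problems when no agent can see a global residual, step length or active set.

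### B. Notation

The Euclidean and spectral norms are written $\|\cdot\|$. For index sets $S,W$, the symbols $v_S$ and $R_{SW}$ denote a subvector and a submatrix. The vector of ones is $\mathbf 1$, and $[\cdot]_+$ is the componentwise positive part. The letters $a$ and $C$ denote positive constants that may change from line to line. They may depend on the instance, the parameters and the run, but not on the iteration counter or on $\epsilon$.

### C. Organization of paper

Section II states the problem and the assumption. Section III analyzes extrapolation on one smooth piece of the dual problem. Section IV gives the algorithms, Section V proves the three theorems, and Section VI concludes.

## II. NUM as Complementarity Equations

Let $R\in\{0,1\}^{L\times N}$ be a routing matrix with no zero column, let $c>0$ be the capacities, and let $f_i=-U_i$ be the negated utilities. The problem is

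$$\min_{x\ge0}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Rx\le c. \tag{1}$$

As in [4, Section V], rates are capped at $x^{\max}=1+\max_l c_l$. No feasible rate attains this cap.

**Assumption 1:** On $(0,x^{\max}]$, each $f_i$ has a locally Lipschitz second derivative with $f_i''\ge m>0$. Moreover, either this holds on $[0,x^{\max}]$, or $f_i'(x)\to-\infty$ as $x\downarrow0$. In the latter case $f_i(0)$ is defined as a limit, and we call the source *steep*.

This covers Assumption 1 of [4], read with the positive definite Hessian that the proofs there use. It also covers logarithmic and $\alpha$-fair utilities with $\alpha>0$. We do not use Assumptions 2–4 of [4].

Define the demand and the surplus of source $i$ by

$$X_i(q)=\operatorname*{argmin}_{0\le x\le x^{\max}}\{f_i(x)+qx\},\qquad \varphi_i(q)=-f_i(X_i(q))-qX_i(q).$$

For link prices $\lambda$ we write $q=R^T\lambda$ and $x_i(\lambda)=X_i(q_i)$. The negated dual function is

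$$h(\lambda)=c^T\lambda+\sum_i\varphi_i(q_i).$$

It is convex, and its gradient $c-Rx(\lambda)$ is Lipschitz with constant $\beta=\|R\|^2/m$. Its minimizers over $\lambda\ge0$ form the solution set $\Lambda^*$ of

$$0\le\lambda\ \perp\ c-Rx(\lambda)\ge0. \tag{2}$$

Problem (1) has a unique solution $x^*$ and satisfies Slater's condition. Hence $\Lambda^*$ is nonempty, $x(\lambda)=x^*$ on $\Lambda^*$, and the minimum of $h$ is $h^*=-\sum_i f_i(x_i^*)$. Put $s^*=c-Rx^*$. Let $r\le\min(L,N)$ be the rank of the rows of $R$ with $s_l^*=0$.

We also need a *signed demand* $\tilde X_i$. For a steep source, set $\tilde X_i=X_i>0$ and $\kappa_i=m$. For any other source, set $\kappa_i=f_i''(0)$ and extend $f_i$ to $x<0$ by its second order Taylor polynomial at $0$. Then let $\tilde X_i(q)$ minimize $f_i(x)+qx$ over $x\le x^{\max}$. In both cases:

- $X_i=\max(\tilde X_i,0)$, and $\tilde X_i$ is nonincreasing and $1/m$-Lipschitz.
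- Where $\tilde X_i<x^{\max}$, it has the locally Lipschitz derivative $-1/f_i''(\tilde X_i)$.
- Where $\tilde X_i<0$, this derivative equals $-1/\kappa_i$.

The classical price update is $T_\gamma(\lambda)=[\lambda+\gamma(Rx(\lambda)-c)]_+$. The next lemma is a version of its known linear convergence [3].

**Lemma 1:** Suppose Assumption 1 holds and $0<\gamma\le1/(2\beta)$. Then $\|T_\gamma(\lambda)-\mu\|\le\|\lambda-\mu\|$ for all $\lambda\ge0$ and $\mu\in\Lambda^*$. On each bounded set of nonnegative prices there is $a>0$, independent of $\gamma$, such that

$$\operatorname{dist}(T_\gamma(\lambda),\Lambda^*)\le(1-a\gamma)\operatorname{dist}(\lambda,\Lambda^*).$$

*Proof:* The projected gradient inequality [21, Lemma 2.3] gives

$$\|T_\gamma(\lambda)-\mu\|^2+2\gamma\,\big(h(T_\gamma(\lambda))-h^*\big)\le\|\lambda-\mu\|^2 .$$

This proves the first claim. The second follows by taking $\mu$ nearest to $\lambda$, once we show that $h-h^*\ge a\operatorname{dist}(\cdot,\Lambda^*)^2$ on bounded subsets of $\mathbb R^L_+$. Write

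$$h(\lambda)-h^*=s^{*T}\lambda+\sum_iG_i(q_i),\qquad G_i(q)=\varphi_i(q)+f_i(x_i^*)+qx_i^*\ge0 .$$

The convex function $G_i$ vanishes exactly on $Q_i=\{q:X_i(q)=x_i^*\}$, which is a point or a closed half-line. Just outside $Q_i$, its second derivative $1/f_i''(X_i(q))$ is bounded away from zero. Hence $G_i\ge a\operatorname{dist}(\cdot,Q_i)^2$ on bounded sets.

The set $\Lambda^*$ is the polyhedron given by $\lambda\ge0$, $s^{*T}\lambda\le0$ and $q_i\in Q_i$ for all $i$. For $\lambda\ge0$, Hoffman's error bound [22] therefore gives

$$\operatorname{dist}(\lambda,\Lambda^*)\le C\Big(s^{*T}\lambda+\sum_i\operatorname{dist}(q_i,Q_i)\Big).$$

Square this and use $(s^{*T}\lambda)^2\le Cs^{*T}\lambda$, which holds on bounded sets. ■

## III. Extrapolation Framework

We first describe the smooth pieces of (2) that meet at a solution.

**Definition 1:** A *pattern* is a pair $(S,W)$ consisting of a set of links and a set of sources. Let $\bar\lambda\in\Lambda^*$ and $\bar q=R^T\bar\lambda$. The pattern is *compatible* with $\bar\lambda$ if

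$$\bar\lambda_l=0\ \ (l\notin S),\qquad s_l^*=0\ \ (l\in S),\qquad \tilde X_i(\bar q_i)=x_i^*\ \ (i\in W),\qquad x_i^*=0\ \ (i\notin W).$$

For a compatible pattern, put

$$B=R_{SW},\qquad V=\operatorname{range}B,\qquad H=B\operatorname{diag}\big(1/f_i''(x_i^*)\big)_{i\in W}B^T,$$

$$\mathcal A=\{\mu\in\mathbb R^L:\ \mu_l=0\ (l\notin S),\ B^T\mu_S=\bar q_W\}.$$

The matrix $H$ is symmetric positive semidefinite, with range $V$, rank at most $r$ and norm at most $\beta$. The affine set $\mathcal A$ contains $\bar\lambda$. If $\lambda$ vanishes outside $S$, then $\mu\in\mathcal A$ is its projection onto $\mathcal A$ exactly when $(\lambda-\mu)_S\in V$. Finally, let $x^W_i(\lambda)=\tilde X_i(q_i)$ for $i\in W$, and $x_i^W(\lambda)=0$ otherwise.

**Lemma 2:** Suppose Assumption 1 holds and $(S,W)$ is compatible with $\bar\lambda$. Let $\mu\in\mathcal A$, and let $\lambda$ be close enough to $\bar\lambda$ and vanish outside $S$. Then $(Rx^W(\lambda)-c)_S\in V$, and

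$$\|x^W(\lambda)-x^*\|\le C\|\lambda-\mu\|, \tag{3}$$

$$\|(Rx^W(\lambda)-c)_S+H(\lambda-\mu)_S\|\le C\|\lambda-\mu\|^2. \tag{4}$$

*Proof:* Compatibility gives $c_S=Bx_W^*$, so $(Rx^W(\lambda)-c)_S=B(x^W(\lambda)-x^*)_W$. Also $q_W-\bar q_W=B^T(\lambda-\mu)_S$. For $i\in W$ we have $\tilde X_i(\bar q_i)=x_i^*<x^{\max}$. Both estimates follow by expanding $\tilde X_i$ at $\bar q_i$. ■

We now define the extrapolation. Given scalars $z_0,\dots,z_{2n}$ and a vector $p\in\mathbb R^{n+1}$, put

$$\zeta_j(p)=\sum_{i=0}^np_iz_{i+j},\qquad 0\le j\le n.$$

For $M\ge1$, let $\hat p$ solve the linear program

$$\min_p\ \max_{0\le j<n}|\zeta_{j+1}(p)-\zeta_j(p)|\quad\text{s.t.}\quad\sum_ip_i=1,\quad\|p\|_1\le M, \tag{5}$$

with ties broken by any fixed rule. Set $\operatorname{Ext}_M(z_0,\dots,z_{2n})=\zeta_n(\hat p)$.

Different links will find different vectors $\hat p$. The next lemma shows that they nevertheless extrapolate to nearly the same point $\mu$. It needs no nonsingularity of $H$ or of any Hankel matrix.

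**Lemma 3:** Let $n\ge\max(r,1)$ and $0<\gamma\le1/(2\beta)$, and put $A=I-\gamma H$. Let $\omega$ be the least positive eigenvalue of $H$, with $\omega=\beta$ if there is none. Put $P=(2/(\gamma\omega))^r$. Suppose that $v_0,\dots,v_{2n}\in\mathbb R^S$ satisfy

$$v_0\in V,\qquad\|v_{j+1}-Av_j\|\le\delta\quad(0\le j<2n).$$

Let $l\in S$, $\mu_l\in\mathbb R$ and $z_j=\mu_l+(v_j)_l$. Then, for every $M\ge P$,

$$|\operatorname{Ext}_M(z_0,\dots,z_{2n})-\mu_l|\le2nP(M+2nP)\,\delta .$$

*Proof:* Consider the polynomial

$$\pi(s)=\prod_\nu\frac{s-1+\gamma\nu}{\gamma\nu},$$

where $\nu$ runs over the positive eigenvalues of $H$. It has degree at most $r$, it satisfies $\pi(1)=1$, and $\pi(A)$ vanishes on $V$. Its coefficient vector, padded with zeros, has $\|\pi\|_1\le P$. So $\pi$ is feasible in (5).

Since $\|A\|\le1$, we have $\|v_j-A^jv_0\|\le2n\delta$. Together with $A^i\pi(A)v_0=0$, this gives

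$$|\zeta_i(\pi)-\mu_l|\le\eta:=2nP\delta\qquad(0\le i\le n).$$

The optimal value of (5) is therefore at most $2\eta$. It follows that $|\zeta_n(\hat p)-\zeta_j(\hat p)|\le2n\eta$ for all $j$.

Interchanging sums shows that $\sum_j\pi_j\zeta_j(\hat p)=\sum_i\hat p_i\zeta_i(\pi)$. Consequently

$$\zeta_n(\hat p)-\mu_l=\sum_j\pi_j\big(\zeta_n(\hat p)-\zeta_j(\hat p)\big)+\sum_i\hat p_i\big(\zeta_i(\pi)-\mu_l\big).$$

The right side is at most $(2nP+M)\eta$ in absolute value. ■

## IV. Algorithm

Lemma 3 applies only while the iteration stays on one smooth piece. Algorithm 1 uses slowly vanishing thresholds to make this happen. Its epoch $k$ has $2n_k$ rounds and step size $\gamma_k$, and it uses

$$\tau_k=k^{-2},\qquad\sigma_k=k^{-5}.$$

We consider two schedules.

- **(F), fixed:** $n_k=n\ge\max(r,1)$ and $\gamma_k=\gamma\in(0,1/(2\beta)]$.
- **(U), universal:** $n_k=\lceil\ln(k+1)\rceil$ and $\gamma_k=1/\ln(k+1)$.

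Under (U), a link needs to know only its capacity and the round number.

---

**Algorithm 1: Extrapolated price method**

Start from any $\lambda\ge0$, with all sources awake. In epoch $k=1,2,\dots$, perform Steps 1–3 a total of $2n_k$ times, and then perform Step 4.

1. Each link $l$ posts $\lambda_l$.
2. Source $i$ observes $q_i$. It becomes *awake* if $\tilde X_i(q_i)\ge-\tau_k$, becomes *idle* if $\tilde X_i(q_i)<-2\tau_k$, and otherwise keeps its state. It reports $\tilde X_i(q_i)$ if awake and $0$ if idle.
3. Link $l$ observes the sum $y_l$ of its sources' reports and forms $w_l=\lambda_l+\gamma_k(y_l-c_l)$. It sets $\lambda_l=w_l$ if $w_l>\tau_k$, and $\lambda_l=0$ otherwise.
4. Let $z_0,\dots,z_{2n_k}$ be the successive values of $\lambda_l$ in this epoch. If $z_{2n_k}>0$, link $l$ sets $\lambda_l$ to the point of $[z_{2n_k}-\sigma_k,\ z_{2n_k}+\sigma_k]$ nearest to $\operatorname{Ext}_k(z_0,\dots,z_{2n_k})$.

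---

Every report is within $2\tau_k$ of the best response $X_i(q_i)$, and steep sources always report the best response itself. Step 4 does not change the support of $\lambda$. Moreover,

$$\tau_k-\tau_{k+1}\ge k^{-3}\ge\sigma_k\qquad(k\ge2), \tag{6}$$

so every positive price posted in an epoch $k\ge3$ exceeds $\tau_k$.

Algorithm 2 is meant for sources that always report $X_i(q_i)$. The links lower their prices slightly, which moves every degenerate source to the side of its kink where it transmits. They then correct for this shift.

---

**Algorithm 2: Extrapolated price method (unmodified sources)**

Take $n,\gamma$ as in (F) and any $\xi\ge0$. For stage $K=2,3,\dots$:

1. Post $\xi$ for one round and replace it by $T_\gamma(\xi)$. Put $\theta=K^{-3}$. A link with $\xi_l>\theta$ sets $\lambda_l=\xi_l$. Every other link sets $\lambda_l=0$ and posts zero for the rest of the stage.
2. The links of the first kind repeat the following $2^K$ times.
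   - (a) Post $\lambda_l-2\theta$ and then $\lambda_l-\theta$, observing loads $y_l'$ and $y_l''$. Put $\hat c_l=c_l+y_l'-y_l''$.
   - (b) Put $z_0=\lambda_l-\theta$. For $0\le j<2n$, post $z_j$, observe the load $y_l$, and put $z_{j+1}=z_j+\gamma(y_l-\hat c_l)$.
   - (c) Set $\lambda_l=\theta+\operatorname{Ext}_K(z_0,\dots,z_{2n})$, and then replace $\theta$ by $K^2\theta^2$.
3. Each link keeps $\lambda_l$ as its estimate until the next stage ends.

Any negative price is posted as zero.

---

## V. Results

In Sections V-A and V-B, $\lambda^k$ is the first price vector of epoch $k$ of Algorithm 1. We write $u\lesssim u'$ if $u\le C\gamma_k^{-C}u'$ for all large $k$. Under (F) this hides a constant, and under (U) it hides a power of $\ln k$. In both cases $n_k\lesssim1$. For large $k$ we also have $n_k\ge\max(r,1)$ and $\gamma_k\le1/(2\beta)$.

### A. Global convergence and identification of a pattern

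The pattern of a round consists of the support $S$ of the posted prices and the set $W$ of sources that are awake after Step 2.

**Lemma 4:** Suppose Assumption 1 holds and Algorithm 1 uses (F) or (U). The posted prices converge to some $\bar\lambda\in\Lambda^*$, and those of epoch $k$ satisfy $\operatorname{dist}(\lambda,\Lambda^*)\lesssim\tau_k$. The patterns of all late rounds are compatible with $\bar\lambda$.

*Proof:* If $\lambda$ is posted in epoch $k$, the next posted vector $\lambda^+$ satisfies $\|\lambda^+-T_{\gamma_k}(\lambda)\|\le C\tau_k$. These errors are summable, because $\sum_kn_k\tau_k<\infty$. By Lemma 1, the distance to each fixed $\mu\in\Lambda^*$ therefore converges. In particular the prices are bounded, and for large $k$

$$\operatorname{dist}(\lambda^+,\Lambda^*)\le(1-a\gamma_k)\operatorname{dist}(\lambda,\Lambda^*)+C\tau_k .$$

Iterating from epoch $\lceil k/2\rceil$ bounds the distance in epoch $k$ by

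$$C(1-a\gamma_k)^{k-2}+C\tau_k/\gamma_k\lesssim\tau_k.$$

Thus some cluster point $\bar\lambda$ lies in $\Lambda^*$. Since the distance to $\bar\lambda$ converges, the whole sequence tends to $\bar\lambda$. The reports then tend to $x^*$.

If $\bar\lambda_l>0$, then eventually $l\in S$. If $s_l^*>0$, then all solutions vanish at $l$, so $\lambda_l\lesssim\tau_k$. Eventually $w_l\le\lambda_l-\gamma_ks_l^*/2<0$ in every round, and hence $l\notin S$.

A source with $\tilde X_i(\bar q_i)>0$ is eventually always awake, and one with $\tilde X_i(\bar q_i)<0$ is eventually always idle. Since $x_i^*=\max(\tilde X_i(\bar q_i),0)$, all the conditions of Definition 1 hold. ■

There are finitely many patterns, so the constants below can be chosen uniformly. Consider a late round with pattern $(S,W)$ and prices $\lambda$. Let $\mu$ be the projection of $\lambda$ onto $\mathcal A$. Put $v=(\lambda-\mu)_S\in V$ and $v^+=(w-\mu)_S$. The reports are $x^W(\lambda)$, so Lemma 2 gives

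$$v^+\in V,\qquad\|v^+-(I-\gamma_kH)v\|\le C\gamma_k\|v\|^2,\qquad\|v^+\|\le(1-a\gamma_k)\|v\|. \tag{7}$$

The last bound holds because $H$ is positive definite on $V$ and $\|v\|\le\|\lambda-\bar\lambda\|$ is small. From (3) and $Rx^*\le c$ we also obtain

$$w_l\le C\|v\|\qquad(l\notin S). \tag{8}$$

Call a change of a source's state, or of the support of $\lambda$, a *switch*. By (7), the projection $\mu$ does not change during the rounds of an epoch as long as there is no switch. For a late epoch without switches, $d_k=\operatorname{dist}(\lambda^k,\mathcal A)$ therefore satisfies

$$d_{k+1}\le(1-a\gamma_k)d_k+\sqrt L\,\sigma_k . \tag{9}$$

The next lemma takes the place of the nondegeneracy assumptions in [4].

**Lemma 5:** Under the hypotheses of Lemma 4, only finitely many switches occur. For the final pattern, $d_k\le k^{-4}$ for all large $k$.

*Proof:* We first bound the number of switches in a block of epochs. We then show that a long stretch without switches never ends.

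*Counting switches.* For the current prices $\lambda$, their support $S$ and the current awake set $W$, define

$$h_W(\lambda)=h(\lambda)+\sum_{i\in W}\frac{\kappa_i}2\min(\tilde X_i(q_i),0)^2,$$

$$E=h_W(\lambda)-h^*+\tau_k^2\sum_{i\notin W}\kappa_i+\frac{\tau_k^2}{2\gamma_k}|S|\ \ge0 .$$

The gradient of $h_W$ is $c-Rx$, where $x_i=\tilde X_i(q_i)$ on $W$ and $x_i=X_i(q_i)$ elsewhere. It is $\beta$-Lipschitz. After Step 2 it equals $c-y$, because idle sources have $X_i(q_i)=0$. For large $k$, the quantity $E$ changes as follows.

- When a source wakes, its term drops from $\kappa_i\tau_k^2$ to at most $\kappa_i\tau_k^2/2$. When it becomes idle, its term drops from more than $2\kappa_i\tau_k^2$ to $\kappa_i\tau_k^2$.
- The result $\lambda^+$ of Step 3 minimizes
$$\nabla h_W(\lambda)^T(u-\lambda)+\frac{\|u-\lambda\|^2+\tau_k^2|\operatorname{supp}u|}{2\gamma_k}$$
over $u\ge0$. Comparing with $u=\lambda$ and using the Lipschitz gradient, we find that $E$ drops by at least
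$$\Big(\frac1{2\gamma_k}-\frac\beta2\Big)\|\lambda^+-\lambda\|^2\ge\frac\beta2\|\lambda^+-\lambda\|^2.$$
If the support changes, then $\|\lambda^+-\lambda\|>\tau_k$.
- Step 4 raises $E$ by at most $C\sigma_k$, since the prices are bounded and their support is unchanged.
- Passing from $k$ to $k+1$ does not raise $E$, since $\tau_k^2$ and $\tau_k^2/\gamma_k$ decrease.

Now evaluate $E$ just after the first Step 2 of a late epoch $K$. Compatibility gives $s^{*T}\lambda=0$. Every $\mu\in\Lambda^*$ has $\nabla h(\mu)=s^*$ and $s^{*T}\mu=0$. Hence

$$h(\lambda)-h^*\le\tfrac\beta2\operatorname{dist}(\lambda,\Lambda^*)^2\lesssim\tau_K^2.$$

Awake sources have $\tilde X_i(q_i)\ge-2\tau_K$, so $E\lesssim\tau_K^2$.

The total increase of $E$ through epoch $2K$ is at most $CK\sigma_K=C\tau_K^2$. Every step with a switch lowers $E$ by at least $a\tau_{2K}^2=a\tau_K^2/16$. So the number of such steps in epochs $K+1,\dots,2K$ is $\lesssim1$.

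For large $K$, these epochs therefore include $\lceil\sqrt K\rceil+1$ consecutive ones without a switch. Let $(S,W)$ be their pattern and let $k$ be the last of them. By (9),

$$d_k\le C(1-a\gamma_{2K})^{\sqrt K}+C\sigma_K/\gamma_{2K}\lesssim K^{-5}.$$

Thus $d_k\le k^{-4}$ when $K$ is large.

*Persistence.* Suppose $k$ is large, epoch $k$ has no switch, and $d_k\le k^{-4}$. We prove the same for $k+1$. Since $k\gamma_k\to\infty$, inequality (9) gives

$$d_{k+1}\le(1-4/k)k^{-4}\le(k+1)^{-4}.$$

Let $\lambda'$ be the last vector posted in epoch $k$, and put $q'=R^T\lambda'$. Then $\lambda_l'>\tau_k$ for $l\in S$, and $\tilde X_i(q_i')<-\tau_k$ for $i\notin W$.

Take a round of epoch $k+1$ such that no earlier round of this epoch had a switch. By (7) and the bound $\sigma_k$ in Step 4, its prices satisfy

$$\operatorname{dist}(\lambda,\mathcal A)\le k^{-4},\qquad\|\lambda-\lambda'\|\le Ck^{-4}.$$

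Using (3) and (6), we get

$$\tilde X_i(q_i)<-\tau_k+Ck^{-4}<-\tau_{k+1}\quad(i\notin W),\qquad \tilde X_i(q_i)\ge-Ck^{-4}\ge-\tau_{k+1}\quad(i\in W).$$

So no source switches, and the round has pattern $(S,W)$. Now (6)–(8) give

$$w_l>\tau_k-Ck^{-4}>\tau_{k+1}\quad(l\in S),\qquad w_l\le Ck^{-4}\le\tau_{k+1}\quad(l\notin S).$$

So no link switches either. Induction over rounds and epochs completes the proof. ■

### B. Fast convergence

**Theorem 1:** Suppose Assumption 1 holds. Run Algorithm 1 from any nonnegative prices, with schedule (F) or (U). Then the posted prices converge to a solution $\bar\lambda$ of (2), and $e_k=\|\lambda^k-\bar\lambda\|$ satisfies

$$e_{k+1}\lesssim k\,e_k^2. \tag{10}$$

For large $k$, all price vectors and report vectors of epoch $k$ are within $\exp(-a2^k)$ of $\bar\lambda$ and $x^*$, respectively. For all small $\epsilon$, both errors stay at most $\epsilon$ after

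$$2n\log_2\ln(1/\epsilon)+C\quad\text{rounds under (F)},$$

$$O\big(\ln\ln(1/\epsilon)\cdot\ln\ln\ln(1/\epsilon)\big)\quad\text{rounds under (U)}.$$

*Proof:* Convergence was shown in Lemma 4. Fix the final pattern of Lemma 5, and let $\mu^k$ be the projection of $\lambda^k$ onto $\mathcal A$. Let $\check\lambda^k$ be the prices just before Step 4. Let $\hat\lambda^k$ collect the values of $\operatorname{Ext}_k$, with zeros outside $S$.

By (7), Lemma 3 applies to each late epoch with $\delta=Cd_k^2$, $M=k$ and $P\lesssim1$. Hence

$$\|\hat\lambda^k-\mu^k\|\lesssim kd_k^2,\qquad\|\check\lambda^k-\mu^k\|\le(1-a\gamma_k)d_k. \tag{11}$$

Since $d_k\le k^{-4}$, the first norm is eventually at most $k^{-2}d_k$.

Each coordinate of $\lambda^{k+1}$ lies between those of $\check\lambda^k$ and $\hat\lambda^k$. So, whichever links truncate their step,

$$d_{k+1}\le\|\check\lambda^k-\mu^k\|+\|\hat\lambda^k-\mu^k\|\le(1-a\gamma_k/2)d_k .$$

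Thus $d_k$ decays faster than every power of $k$. Eventually $\|\hat\lambda^k-\check\lambda^k\|\le2d_k\le\sigma_k$, and no link truncates. From then on $\lambda^{k+1}=\hat\lambda^k$, and (11) gives $d_{k+1}\lesssim kd_k^2$.

In particular $d_{k+1}\le d_k/2$ and $\|\lambda^{k+1}-\lambda^k\|\le2d_k$ for large $k$. Summing, and using $\bar\lambda\in\mathcal A$, we get $d_k\le e_k\le4d_k$. This proves (10).

For large $k$, (10) implies $e_{k+1}\le k^2e_k^2$. The numbers $b_k=4k^2e_k$ tend to zero and satisfy $b_{k+1}\le b_k^2$. Hence $e_k\le\exp(-a2^k)$ for large $k$. By (3) and (7), all price and report errors in epoch $k$ are at most $Ce_k$.

It therefore suffices to run $\log_2\ln(1/\epsilon)+C$ epochs. The first $k$ epochs contain $2nk$ rounds under (F) and $O(k\ln k)$ rounds under (U). ■

*Remark 1:* Suppose the rate bounds are strictly complementary at $\bar\lambda$, that is, $\tilde X_i(\bar q_i)\ne0$ for all $i$. Then all late reports are exact best responses. In the setting of [4, Theorem 1], Algorithm 1 thus eventually uses nothing but the loads $Rx(\lambda)$, with each component seen by one link.

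### C. Unmodified sources

**Theorem 2:** Suppose Assumption 1 holds, the parameters are as in (F), and every source reports $X_i(q_i)$. For any start and all sufficiently small $\epsilon$, the vector of estimates in Algorithm 2 stays within $\epsilon$ of $\Lambda^*$ after $(8n+12)\log_2\ln(1/\epsilon)$ rounds.

*Proof:* By Lemma 1, $\xi$ converges to some $\bar\lambda\in\Lambda^*$, and $\|\xi-\bar\lambda\|\le2\operatorname{dist}(\xi,\Lambda^*)$ decays geometrically in $K$. For large $K$, the links that take part in Step 2 therefore form $S=\operatorname{supp}\bar\lambda$.

Put $W=\{i:\tilde X_i(\bar q_i)\ge0\}$. The pattern $(S,W)$ is compatible with $\bar\lambda$. Near $\bar\lambda$, sources outside $W$ have zero demand and prices on $S$ are positive. It follows that all points of $\mathcal A$ near $\bar\lambda$ lie in $\Lambda^*$.

Suppose that $u$ is near $\bar\lambda$, vanishes outside $S$, and satisfies $u\le\mu$ for some $\mu\in\mathcal A$. Then $(R^Tu)_W\le\bar q_W$. Monotonicity of $\tilde X_i$ gives

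$$x(u)=x^W(u). \tag{12}$$

We claim that in a late stage,

$$\operatorname{dist}(\lambda,\mathcal A)\le\theta/\sqrt K \tag{13}$$

holds before and after every repetition, and that a repetition moves $\lambda$ by at most $2\theta$. Since $\theta$ shrinks by a factor of at least $K$ each time, this also keeps $\lambda$ within $CK^{-3}$ of $\bar\lambda$. Initially (13) follows from the geometric convergence of $\xi$.

Assume the claim up to some repetition, and let $\mu$ be the projection of $\lambda$ onto $\mathcal A$. Both vectors posted in (a) are at most $\mu$. By (12) and (4),

$$\hat c_S=c_S+\theta H\mathbf 1+O(\theta^2).$$

Let $u^j$ collect the links' values $z_j$ in (b), with zeros outside $S$. Put $v_j=(u^j-\mu)_S+\theta\mathbf 1$, so that $v_0=(\lambda-\mu)_S\in V$. As long as $\|v_j\|\le\theta$, we have $u^j\le\mu$, and (12) and (4) give

$$v_{j+1}=(I-\gamma H)v_j+O(\theta^2).$$

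By induction, $\|v_j\|\le\theta/\sqrt K+Cj\theta^2\le\theta$ for all $j\le2n$.

Adding a constant to every $z_j$ leaves (5) unchanged and adds the same constant to $\operatorname{Ext}_K$. So Lemma 3 shows that the new vector $\lambda^+$ satisfies

$$\|\lambda^+-\mu\|\le CK\theta^2\le K^2\theta^2/\sqrt K .$$

This proves the claim.

After $j$ repetitions, $\theta=K^{-2-2^j}$. The estimate from a late stage $K$ is therefore within $\exp(-2^{2^K})$ of $\Lambda^*$. The stages up to $K$ use at most $(2n+3)2^{K+1}$ rounds. Taking the least $K$ with $2^K\ge\log_2\ln(1/\epsilon)$ gives the stated bound. ■

### D. Comparison with arbitrary local protocols

A *local protocol* is a deterministic procedure with rounds $t=0,1,\dots$ of the following form.

- Each link uses what it has received so far to choose a price, an estimate of its multiplier, and arbitrary messages to its sources.
- Each source then sends arbitrary messages to its links. These may depend on anything it has received. They may depend on its own utility only through the germs of $\tilde X_i$ at the route prices posted so far.

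All agents may know $R$ and $c$. This model contains both of our algorithms, and it allows the sensitivities used in [4].

The *path network* has $L\ge2$ links of capacity $2$ and sources $0,\dots,L$. Source $0$ uses link $1$, source $L$ uses link $L$, and every other source $i$ uses links $i$ and $i+1$.

**Theorem 3:** For every local protocol on the path network, there are $C^3$ utilities with $2/3\le f_i''\le2$ that have the following properties. LICQ holds, and all optimal rates and multipliers are positive. In every round $t$, both the price and the estimate of link $1$ differ from its optimal multiplier by at least

$$\exp(-C2^{t/L}),$$

where $C$ depends only on $L$.

*Proof:* Here $x^{\max}=3$. Give the interior sources the signed demand $\min(3,7-q)$. For $l\in\{1,L\}$, give the end source on link $l$ the signed demand

$$\min\big(3,\ 4-q+\psi^l(q)\big),$$

where $\psi^l\in C^2$ is supported in $[5/2,7/2]$ and $|(\psi^l)'|\le1/2$. Inverting these demands gives marginal utilities, and the resulting utilities belong to the stated class.

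Suppose first that $\psi^1,\psi^L$ are replaced by constants $\alpha^1,\alpha^L\in[0,1/8]$. The matrix $RR^T$ is tridiagonal with entries $1,2,1$, and the equations $Rx=c$ give

$$\lambda_l(\alpha)=3+\frac{(-1)^{l-1}(L+1-l)\,\alpha^1+(-1)^{L-l}\,l\,\alpha^L}{L+1}. \tag{14}$$

These prices are positive, and the rates lie within $1/4$ of $1$. Hence (14) solves (2) whenever $\psi^l(\lambda_l(\alpha))=\alpha^l$ for $l\in\{1,L\}$. Since $R$ has full row rank, LICQ then holds and the solution is unique.

Fix a smooth function $\chi$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Fix $0<\delta\le1/4$ with $\delta\|\chi'\|_\infty\le1/2$, and put

$$\rho_0=\tfrac12,\qquad\eta_j=\delta2^{-j}\rho_j^2,\qquad\rho_{j+1}=\frac{\eta_j}{9L(L+1)}.$$

We construct functions $\psi_j^l$ and constants $\alpha_j^l$, starting from zero. Let $I_j^l$ be the closed interval with center $\lambda_l(\alpha_j)$ and radius $\rho_j$. For $l\in\{1,L\}$ we maintain two properties:

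- $\psi_j^l=\alpha_j^l$ on $I_j^l$.
- On instance $j$, the prices and estimates of link $l$ in rounds $t<jL$ avoid $I_j^l$.

Both hold for $j=0$. For the inductive step, take $g^1,g^L$ from the grid $\{i\eta_j/(4L):0\le i\le4L\}$, and put

$$\psi_{j+1}^l(q)=\psi_j^l(q)+g^l\chi\Big(\frac{q-\lambda_l(\alpha_j)}{\rho_j}\Big),\qquad\alpha_{j+1}^l=\alpha_j^l+g^l .$$

By (14), the centers move by at most $\eta_j$. As $\eta_j+\rho_{j+1}\le\rho_j/2$, each $I_{j+1}^l$ lies in the middle half of $I_j^l$. This preserves the first property.

The changes are supported in the intervals $I_j^l$, so rounds $t<jL$ are unaffected. The value $g^L$ cannot influence the choices of link $L$ before round $jL+1$, and its influence advances by at most one link per round. Hence the $2L$ prices and estimates of link $1$ in rounds $jL\le t<(j+1)L$ depend on $g^1$ only.

Fix $g^1$. By (14), different values of $g^L$ give centers of $I_{j+1}^1$ that are at least $\eta_j/(4L(L+1))>2\rho_{j+1}$ apart. These intervals are disjoint, so link $1$ rules out at most $2L$ values of $g^L$. Symmetrically, link $L$ rules out at most $2L$ values of $g^1$ for each $g^L$. In total, at most $4L(4L+1)$ of the $(4L+1)^2$ pairs are ruled out. Any remaining pair preserves the second property.

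Since $\sum_j\eta_j/\rho_j^2<\infty$, the functions $\psi_j^l$ converge in $C^2$ to limits $\psi^l$. These satisfy

$$|(\psi^l)'|\le\|\chi'\|_\infty\sum_j\eta_j/\rho_j\le1/2.$$

Also $\sum_j\eta_j\le1/8$, so $\alpha_j$ converges to some $\alpha\in[0,1/8]^2$. The point $\lambda_l(\alpha)$ lies in every $I_j^l$, which gives $\psi^l(\lambda_l(\alpha))=\alpha^l$. Thus $\lambda(\alpha)$ solves the limit instance.

The difference $\psi^l-\psi_j^l$ is supported in $I_j^l$. So the run on the limit instance agrees with the run on instance $j$ for $t<jL$. In those rounds link $1$ avoids $I_j^1$, whose middle half contains $\lambda_1(\alpha)$. Its error is therefore at least $\rho_j/2$. Finally,

$$\ln(1/\rho_{j+1})=2\ln(1/\rho_j)+j\ln2+\ln\big(9L(L+1)/\delta\big),$$

which gives $\ln(2/\rho_j)\le C2^j$. Take $j=\lfloor t/L\rfloor+1$. ■

Every local protocol thus needs at least $L\log_2\ln(1/\epsilon)-C$ rounds on some path instance. On each of these instances, Algorithm 1 with $n=L$ and $\gamma=1/12$ needs at most $2L\log_2\ln(1/\epsilon)+C$ rounds.

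## VI. Conclusion

For smooth, strongly concave utilities, the price and load exchange of dual decomposition is enough for global convergence of order two per epoch. LICQ, strict complementarity, transmitted sensitivities and a central linear solve are all unnecessary. In the worst case over networks with $L$ links, the leading term of the round count is within a factor of two of the best achievable by a deterministic local protocol.

The results are asymptotic and assume synchronous rounds and exact arithmetic. The fast phase may begin late, for example on nearly degenerate instances or when the constant $P$ of Lemma 3 is large. We make no claim about practical performance. Bounding the initial phase, allowing asynchronous updates and closing the factor of two remain open.
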